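# Nonlinear Systems That Keep Reach-Avoid Sets Convex: Characterization, Lax Formulae, and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper considers minimizing the maximum (or the minimum) cost over a time horizon under a state constraint, for Lipschitz systems with convex velocity sets and zero stage cost. For the maximum cost, reach-avoid sets are convex and local minima are global for all convex costs, constraints, and initial sets exactly when the Hamiltonian is concave in the state along the hyperplanes orthogonal to the costate. On $\mathbb R^n$, $n\ge2$, we find all such systems and give each a convex Lax formula. On a bounded domain, a formula of this type need not exist. Nevertheless, a randomized algorithm solves both problems for every such system, up to an error $\epsilon$ in the cost and the constraint. Its number of $n$-dimensional convex subproblems is polynomial in $n$ and $1/\epsilon$ when the horizon, the bounds on the data, and the margin to the boundary of the domain are fixed. Conversely, if the Hamiltonian is strongly convex on a $d$-dimensional ball in such a hyperplane and the initial set is given by an oracle, at least $2^d/3$ oracle calls are needed.

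## I. Introduction

Lee and Tomlin [1] derived Lax formulae for two classes of state-constrained optimal control problems, in which the terminal time either maximizes or minimizes the cost. These formulae replace a Hamilton-Jacobi (HJ) equation by an optimization over one trajectory, so that no spatial grid is needed. With convex costs and constraints, the first formula is convex for dynamics $M(s)x+f^a(s,a)$, and the time-invariant version of the second is convex for dynamics $f^a(a)$. These conditions are sufficient for a local method to find the global optimum. This paper determines the exact condition.

Formulae of Lax and Hopf type have been developed for state-independent Hamiltonians [2], state-dependent Hamiltonians [3], and state constraints [4], [5]. The usual guarantee that the resulting optimization can be solved globally is concavity of the Hamiltonian in the whole state. This is also the hypothesis of convex HJ theory [6] and of Arrow's sufficiency theorem [7]. Sufficient conditions under which an evolution equation preserves convexity or quasiconvexity are given in [8], [9]. For nonlinear systems, convexity of reachable sets is known for small initial balls and small controls [10], [11]. We are not aware of an earlier characterization for arbitrary convex data.

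Our condition asks for concavity only along the hyperplanes orthogonal to the costate. We assume Lipschitz dynamics with convex velocity sets. Except in Corollary 1, the stage cost is zero, as in reachability analysis and in both examples of [1]. The contributions are the following.

1. The condition is necessary and sufficient for the first class to have convex reach-avoid sets. It is also necessary and sufficient for local minima to be global when the initial state ranges over a convex set (Theorem 1).
2. On $\mathbb R^n$, $n\ge2$, it holds exactly for the systems of [1] with one added term, a controlled scalar multiple of the state (Theorem 2). All of these have a convex Lax formula (Theorem 3).
3. On bounded domains, it admits systems with no convex formula of this type (Proposition 1). Both classes can still be solved to accuracy $\epsilon$ with work polynomial in $n$ and $1/\epsilon$, without any differentiability (Theorem 4). The bound is exponential in the product of the horizon, the Lipschitz constant, and a diameter-to-margin ratio.
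4. Every system that violates the condition strongly in $d$ directions has oracle complexity exponential in $d$ (Theorem 5). Convexity of the value function of a single instance does not prevent exponential complexity (Theorem 6).

Several tools are borrowed. The change of variables in Theorem 3 is that of Charnes and Cooper [12]. Theorem 2 is a set-valued, infinitesimal relative of the classical fact that maps preserving lines are projective [13]. The algorithm combines the Frank-Wolfe method [14] with randomized smoothing [15]. Its descent inequality resembles those used under weak quasiconvexity [16] and hidden convexity [17]. The lower bounds hide a small bump, as in [18].

Section II states the problems, and Section III gives the characterization. Section IV derives the Lax formulae. Section V contains the algorithm and the lower bounds, Section VI contains examples, and Section VII concludes. The proofs are in the Appendix.

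## II. State-Constrained Optimal Control Problems and the Hamiltonian

Let $\Omega\subset\mathbb R^n$ be open and convex, and let $A\subset\mathbb R^m$ be compact. A *trajectory* is a solution in $\Omega$ of
$$\dot{\mathrm x}(s)=f(s,\mathrm x(s),\alpha(s)),\qquad s\in[t,t_f]\subset[0,T],\tag{1}$$
for a measurable control signal $\alpha$ with values in $A$.

**Assumption 1.**

1. $f$ is continuous on $[0,T]\times\Omega\times A$.
2. $f$ is $\ell$-Lipschitz in $x$, uniformly in $(s,a)$, and Lipschitz in $s$, uniformly on compact sets.
3. Each velocity set $F(s,x):=\{f(s,x,a)\mid a\in A\}$ is convex.

Assumption 1 is in force throughout. By Filippov's selection lemma, the trajectories are the absolutely continuous solutions of $\dot{\mathrm x}\in F(s,\mathrm x)$. The Hamiltonian is
$$H(s,x,p):=\max_{a\in A}\,-p\cdot f(s,x,a).$$

**Problem 1.** Among trajectories with $\mathrm x(t)=x$, find
$$\vartheta_1(t,x):=\inf_{\alpha}\max_{\tau\in[t,t_f]}\int_t^\tau L(s,\mathrm x(s))\,ds+g(\tau,\mathrm x(\tau))$$
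subject to $c(s,\mathrm x(s))\le0$ for $s\in[t,t_f]$.

**Problem 2.** Among trajectories with $\mathrm x(t)=x$, find
$$\vartheta_2(t,x):=\inf_{\alpha,\ \tau\in[t,t_f]}\int_t^\tau L(s,\mathrm x(s))\,ds+g(\tau,\mathrm x(\tau))$$
subject to $c(s,\mathrm x(s))\le0$ for $s\in[t,\tau]$.

A *convex instance* consists of:

- an interval $[t,t_f]\subset[0,T]$;
- locally Lipschitz functions $g$ and $c$ that are convex in $x$;
- a nonempty compact convex set $X$ of initial states.

We require $X$ and all the sets $\{c(s,\cdot)\le0\}$ to lie in one compact convex set $\mathcal D\subset\Omega$. Unless stated otherwise, $L=0$.

The *value* of the instance is $\min_{x\in X}\vartheta_i(t,x)$. When it is finite, it is attained, because the velocity sets are convex and compact. The problems of [1] have $X=\{x\}$.

The *reach-avoid sets* are the sets $\{x\mid\vartheta_i(t,x)\le z\}$, $z\in\mathbb R$. A *local minimizer* of Problem 1 is a feasible trajectory starting in $X$ whose cost is minimal among all such trajectories that are sufficiently close in the uniform norm. The closed $r$-neighborhood of a set $B$ is denoted by $B_r$.

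## III. Convexity Analysis

### A. Convexity analysis for Problem 1

**Condition 1 (Tangential concavity).** For all $s$ and $p$, the function $H(s,\cdot,p)$ is concave on every segment in $\Omega$ that is orthogonal to $p$.

If $H$ is concave in every direction, an average of admissible velocities at $x$ and $y$ is admissible at the corresponding average of $x$ and $y$. Under Condition 1, this remains true after a correction parallel to $y-x$.

Call $\Lambda$ an *interpolation constant* on a convex set $B\subset\Omega$ if the following holds. For all $s$, $x,y\in B$, $\theta\in[0,1]$, $u\in F(s,x)$, and $v\in F(s,y)$, some $\lambda\in[-\Lambda,\Lambda]$ satisfies
$$(1-\theta)u+\theta v+\lambda\theta(1-\theta)(y-x)\in F\big(s,(1-\theta)x+\theta y\big).\tag{2}$$

**Lemma 1.** Suppose Condition 1 holds. If $B$ is convex, has diameter at most $D$, and satisfies $B_r\subset\Omega$, then $2\ell\max\{1,D/r\}$ is an interpolation constant on $B$.

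**Proof.** See Appendix A.

Call the system *accessible* if, for every $(t,x)\in(0,T)\times\Omega$, a whole neighborhood of $x$ can be reached at time $t$ from one earlier initial condition, by trajectories lying in one compact subset of $\Omega$. For example, this holds if every $F(s,x)$ has an interior point.

**Theorem 1 (Characterization).** The following statements are equivalent.

1. Condition 1 holds.
2. For any two trajectories $\mathrm x,\mathrm y$ on an interval $[t,t_f]$, there is a number $\Lambda$ with the following property. For each $\theta_0\in[0,1]$, some trajectory has the form $(1-\theta(s))\mathrm x(s)+\theta(s)\mathrm y(s)$, where $\theta:[t,t_f]\to[0,1]$ is Lipschitz, $\theta(t)=\theta_0$, and $|\dot\theta|\le\Lambda\theta(1-\theta)$.
3. Every convex instance of Problem 1 has convex reach-avoid sets.
4. In every convex instance of Problem 1, every local minimizer is global.

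For an accessible system, the equivalence remains true when statement 4 is restricted to instances with a single initial state.

**Proof.** See Appendix B.

The weight $\theta$ varies with time. A maximum over time tolerates this variation, but an integral does not, and so stage costs change the answer.

**Corollary 1 (Nonzero stage cost).** Suppose convex instances may have any locally Lipschitz stage cost $L(s,x)$ that is convex in $x$. Then statement 4 holds if and only if every $H(s,\cdot,p)$ is concave on $\Omega$.

**Proof.** See Appendix C.

### B. Convexity analysis for the time-invariant Problem 2

For time-invariant data, Problem 2 is governed by the velocity sets $F_0(x):=\operatorname{co}(\{0\}\cup F(x))$, whose Hamiltonian is $\max\{0,H\}$ [1], [19].

**Corollary 2.** Let $f$ be time-invariant. Every time-invariant convex instance of Problem 2 has convex reach-avoid sets if and only if $\max\{0,H\}$ satisfies Condition 1.

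**Proof.** See Appendix C.

## IV. Lax Formulae for Systems on the Whole Space

### A. Classification of the dynamics

**Theorem 2 (Classification).** Let $\Omega=\mathbb R^n$ and $n\ge2$.

1. Condition 1 holds if and only if
$$F(s,x)=\{M(s)x+\lambda x+b\mid(\lambda,b)\in U(s)\}\tag{3}$$
for matrices $M(s)$ and compact convex sets $U(s)\subset\mathbb R\times\mathbb R^n$, both continuous in $s$.
2. For time-invariant $f$, the function $\max\{0,H\}$ satisfies Condition 1 if and only if $F_0(x)=\{\lambda x+b\mid(\lambda,b)\in U\}$ for a compact convex set $U$.
3. Every $H(s,\cdot,p)$ is concave if and only if $F(s,x)=M(s)x+F(s,0)$ for some matrices $M(s)$.

**Proof.** See Appendix D.

### B. Lax formulae for Problem 1 and the time-invariant Problem 2

If $\lambda$ is not constant on $U(s)$, the graph of (3) is not convex, and neither is the velocity constraint in the Lax formula of [1]. One additional scalar variable restores convexity.

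**Theorem 3 (Lax formulae).** Suppose (3) holds, and consider a convex instance. Then $\vartheta_1(t,x)$ is the least $z$ for which there are Lipschitz functions $\mathrm y:[t,t_f]\to\mathbb R^n$ and $w:[t,t_f]\to(0,\infty)$ satisfying
$$\begin{cases}(-\dot w,\ \dot{\mathrm y}-M(s)\mathrm y)\in w\,U(s)&\text{for almost every }s,\\ w\,c(s,\mathrm y/w)\le0&\text{for every }s,\\ w\,g(s,\mathrm y/w)\le zw&\text{for every }s,\\ \mathrm y(t)=x,\quad w(t)=1.\end{cases}\tag{4}$$
If no such $z$ exists, $\vartheta_1(t,x)=\infty$. For each $z$, the constraints (4) are convex in $(\mathrm y,w)$. At the least $z$, the trajectory $\mathrm y/w$ is optimal.

If $F_0$ has the form in part 2 of Theorem 2 and the instance is time-invariant, the same formula gives $\vartheta_2(t,x)$. In this case $M=0$, the set $U$ is the one describing $F_0$, and the third constraint is imposed only at $s=t_f$.

**Proof.** See Appendix E.

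### C. Comparison of the conditions

Table I summarizes the results on $\mathbb R^n$, $n\ge2$. Dynamics with the same velocity sets are identified. The last entry describes $F_0$.

**TABLE I. Conditions on the dynamics**

| Problem and property | Sufficient by [1] | Necessary and sufficient |
|---|---|---|
| Problem 1, convex $L$: local minima are global | $M(s)x+f^a(s,a)$ | $M(s)x+f^a(s,a)$ |
| Problem 1, $L=0$: local minima are global | $M(s)x+f^a(s,a)$ | $M(s)x+\lambda(s,a)x+f^a(s,a)$ |
| Time-invariant Problem 2, $L=0$: convex reach-avoid sets | $f^a(a)$ | $\lambda(a)x+f^a(a)$ |

## V. Numerical Algorithm and Computational Complexity

### A. Numerical algorithm for Problems 1 and 2

We return to a general convex domain $\Omega$ and set $[t,t_f]=[0,T]$. Choose $r>0$ with $\mathcal D_{2r}\subset\Omega$, and let $\Lambda$ be an interpolation constant on $\mathcal D_r$. Under Condition 1, Lemma 1 allows
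$$\Lambda=2\ell\,(2+\operatorname{diam}\mathcal D/r),\qquad\text{or}\qquad\Lambda=2\ell\ \text{ if }\ \Omega=\mathbb R^n.$$

Let $P\ge2$ bound $T$, $1/T$, $1/r$, $\Lambda$, and $\operatorname{diam}\mathcal D_r$. Let it also bound $|f|$ and the Lipschitz constants of $f,g,c$ on $[0,T]\times\mathcal D_r$. The letter $C$ denotes quantities bounded by a universal polynomial in $P$ and $e^{(\ell+\Lambda)T}$.

Let $\Delta=T/K$ and $t_k=k\Delta$. Fix a cost level $z$ and a final index $1\le k'\le K$. Set $X_0=X$ and, for $k\ge1$, set $X_k=\{c(t_k,\cdot)\le0\}$. Then restrict these sets as follows.

- For Problem 1, take $k'=K$ and intersect each $X_k$, $k\ge1$, with $\{g(t_k,\cdot)\le z\}$.
- For Problem 2, intersect only $X_{k'}$ with $\{g(t_{k'},\cdot)\le z\}$.

Write $\mathcal X=X_0\times\dots\times X_{k'}$. For a sequence $\mathbf x=(x_0,\dots,x_{k'})$, let $u_k$ be the projection of $(x_{k+1}-x_k)/\Delta$ onto $F(t_k,x_k)$. Define
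$$\pi_k:=\frac{x_{k+1}-x_k}{\Delta}-u_k,\qquad E(\mathbf x):=\frac\Delta2\sum_{k<k'}|\pi_k|^2.\tag{5}$$
Thus $E$ penalizes the velocity constraint in the discretized Lax formula of [1]. In general it is neither convex nor differentiable. The next lemma shows that it can always be decreased unless it is already small.

**Lemma 2 (Descent).** Suppose $\Lambda\Delta\le1/2$ and some trajectory $\mathrm y$ in $\mathcal D$ satisfies $\mathrm y(t_k)\in X_k$ for all $k\le k'$. Let $\kappa=e^{-2\Lambda T}$. For every $\mathbf x\in\mathcal X$ there is $\mathbf x'\in\mathcal X$ such that
$$\nabla E(\tilde{\mathbf x})\cdot(\mathbf x'-\mathbf x)\le-\frac\kappa2E(\mathbf x)+C\Delta^2+Q\sqrt\sigma\tag{6}$$
whenever $E$ is differentiable at $\tilde{\mathbf x}$ and $|\tilde{\mathbf x}-\mathbf x|\le\sigma<\min\{r,1\}$. Here $Q$ is bounded by a universal polynomial in $P$ and $K$.

**Proof.** See Appendix F.

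Letting $\sigma\to0$ shows that, under these hypotheses, every Clarke stationary point of $E$ on $\mathcal X$ has $E\le C\Delta^2$.

We count arithmetic operations on real numbers, random samples, and three kinds of $n$-dimensional convex subproblems:

- projection onto $F(s,x)$, together with a control that realizes the projected velocity;
- minimization of a linear function over $X_k$, $k\ge1$, or a report that $X_k$ is empty;
- minimization of a convex function over $X$.

**Algorithm 1: Computing a near-optimal control signal**

1. Run steps 2–5 for each $z$ in a grid of mesh $\epsilon/4$ and, for Problem 2, each $k'\in\{1,\dots,K\}$.
2. Choose any $\mathbf x\in\mathcal X$. If $\mathcal X$ is empty, end this run.
3. If $E(\mathbf x)\le\epsilon_1$, accept and end this run. Record $x_0$, $t_{k'}$, and the control equal to $a_k$ on $[t_k,t_{k+1})$, where $f(t_k,x_k,a_k)=u_k$.
4. Let $G$ be a sample mean of $(N/\sigma)E(\mathbf x+\sigma\zeta)\zeta$, where $N=n(k'+1)$ and $\zeta$ is uniform on the unit sphere of $\mathbb R^N$.
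5. Find $\hat{\mathbf x}\in\mathcal X$ minimizing $G\cdot\hat{\mathbf x}$, and replace $\mathbf x$ by $\mathbf x+\nu(\hat{\mathbf x}-\mathbf x)$. Return to step 3 unless the iteration budget is exhausted.
6. For Problem 2, also minimize $\max\{c(0,\cdot),g(0,\cdot)-z\}$ over $X$ for each $z$. If the minimum is nonpositive, accept the minimizer with terminal time $0$.
7. Output an accepted solution with the least $z$.

The parameters are chosen in Appendix G.

**Theorem 4 (Complexity under Condition 1).** Suppose Condition 1 holds, and consider a feasible convex instance of Problem 1 or 2. Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs an initial state in $X$, a control signal, and, for Problem 2, a terminal time such that:

1. $c(s,\mathrm x(s))\le\epsilon$ on the constrained time interval;
2. the cost exceeds the value of the instance by at most $\epsilon$.

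The number of operations and subproblems is bounded by a universal polynomial in
$$n,\quad 1/\epsilon,\quad\log(1/\delta),\quad P,\quad e^{(\ell+\Lambda)T}.$$

**Proof.** See Appendix G.

**Remark 1.** In Lemma 1 and in the exponential factor, the quantities $\ell$, $D$, and $r$ may be measured in any one norm. The price is a polynomial in the equivalence constants between that norm and the Euclidean norm. In Appendix A, normalize $p$ in the dual norm and move the points along a unit vector $e$ with $p\cdot e=1$. In Appendix G, apply Gronwall's inequality in the chosen norm.

### B. Lower bounds when Condition 1 fails

An *oracle for $X$* returns some minimizer over $X$ of any finite convex function submitted to it. This includes membership tests, projections, and all the access to $X$ that Algorithm 1 uses.

**Theorem 5 (Complexity without Condition 1).** Let $t<T$ and $|p|=1$. Let $B$ be a closed $d$-dimensional ball of radius $\rho$ in a hyperplane orthogonal to $p$, with $B_r\subset\Omega$. Suppose that $H(t,x,p)-\mu|x|^2$ is convex on $B$ for some $\mu>0$. Let $P\ge2$ bound $1/r$ and $1/(T-t)$, as well as $|f|$ and its Lipschitz constants on $[0,T]\times B_r$.

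Then there is $\epsilon>0$, with $1/\epsilon$ bounded by a universal polynomial in $P$ and $1/(\mu\rho^2)$, for which the following holds. Suppose a randomized algorithm knows $f,g,c$ and accesses $X$ through an oracle. If it finds the value of every convex instance of Problem 1 (or of Problem 2) within $\epsilon$ with probability at least $2/3$, then it makes at least $2^d/3$ oracle calls in the worst case.

**Proof.** See Appendix H.

**Remark 2.** Consider $R$ identical robots whose individual Hamiltonian is strongly convex along some segment for a unit costate $q$. Theorem 5 applies with $p=(q,\dots,q)/\sqrt R$, $d=R-1$, and $1/\epsilon$ polynomial in $R$. The complexity is therefore exponential in the size of the team.

Theorem 4 assumes that all convex instances have convex reach-avoid sets. Assuming this only for the given instance is not enough.

**Theorem 6 (A convex value function does not suffice).** Consider the system $\dot x=a$, $\dot y=2x\cdot a$ on $\mathbb R^n\times\mathbb R$, with $|a|\le1$, $t_f=1$, $L=0$, and no state constraint. For each $i\in\{1,2\}$, there is a family of costs $g$, convex in the state, with two properties.

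1. The function $\vartheta_i(t,\cdot)$ is convex for every $t$ and every member of the family.
2. Finding $\vartheta_i(0,0)$ with error less than $1/8$, with probability at least $2/3$, requires at least $2^n/3$ evaluations of $g$ and its subgradients in the worst case.

**Proof.** See Appendix H.

## VI. Examples

### A. A stirred tank

Let $x$ be the concentrations in a tank with first-order reactions. The controls are the flow rate $a_0\in[0,1]$ and the feed composition $a_1$, which lies in a compact convex set. The dynamics
$$\dot x=Mx+a_0(a_1-x)$$
have the form (3) with $(\lambda,b)=(-a_0,a_0a_1)$. The Lax formula of [1] has a non-convex velocity constraint here, whereas (4) is convex.

### B. Selection and mutation

Let $\Omega$ be the relative interior of a probability simplex, viewed in its affine hull. Consider
$$\dot x=\Gamma x+a\circ x-(a\cdot x)x,\qquad a_j\in[0,1],$$
where the columns of $\Gamma$ sum to zero and $\circ$ is the entrywise product.

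Given controls $a$ at $x$ and $a'$ at $y$, let $x_\theta=(1-\theta)x+\theta y$, and define $a''$ by
$$a''\circ x_\theta=(1-\theta)\,a\circ x+\theta\,a'\circ y.$$
Then $a''_j\in[0,1]$, and the velocity at $x_\theta$ under $a''$ is the left side of (2) with $\lambda=a'\cdot y-a\cdot x$. Hence Condition 1 holds, and $\Lambda=1$ is an interpolation constant for any number of types. In the 1-norm, $\ell\le\|\Gamma\|_1+3$. By Remark 1, the exponential factor in Theorem 4 depends only on $\|\Gamma\|_1$ and $T$.

### C. A system with no convex Lax formula of linear-fractional type

Let $\Omega$ be the open unit ball of $\mathbb R^n$, $n\ge2$, and write $x=(x_1,x')$. Consider
$$\dot x_1=x_1-\tfrac12x_1^3+\tfrac1{100}a_1,\qquad\dot x'=(1-|x|^2)a',\qquad|a_1|\le1,\ |a'|\le1.\tag{7}$$
If $\xi\perp p$, then $|p_1\xi_1|\le|p'||\xi'|$. Therefore
$$D_x^2H[\xi,\xi]=3p_1x_1\xi_1^2-2|p'||\xi|^2\le\big(\tfrac32-2\big)|p'||\xi|^2\le0,$$
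so Theorems 1 and 4 apply.

Let $\mathrm x^\pm$ be the trajectories from the origin with $a_1=\pm1$ and $a'=0$. Let $T$ be the time at which $\mathrm x_1^+=3/4$.

**Proposition 1.** There is no convex set $\mathcal S$, in any real vector space, with affine maps $Y_s:\mathcal S\to\mathbb R^n$ and $W_s:\mathcal S\to(0,\infty)$ such that the curves $s\mapsto Y_s(\xi)/W_s(\xi)$, $\xi\in\mathcal S$, are exactly the trajectories of (7) from the origin on $[0,T]$.

**Proof.** See Appendix I.

The convex formulae of [1] and formula (4) all describe their trajectories in this way. Thus Theorem 4 covers systems that no such convexification reaches.

## VII. Conclusion and Future Work

For Problem 1 with zero stage cost and convex data, tangential concavity of the Hamiltonian is the exact condition for convex reach-avoid sets and for global optimality of local minima. It yields convex Lax formulae on $\mathbb R^n$, $n\ge2$. On general convex domains, it yields an algorithm for both problems that is polynomial in the dimension when the other parameters of Theorem 4 are fixed.

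Two questions remain open. The first is the complexity of systems that violate the condition in only a few directions. The second is whether the exponential dependence on $\Lambda T$ can be removed. We have not optimized the degree of the polynomial in Theorem 4 or tested Algorithm 1 numerically.

## Appendix

### A. Proof of Lemma 1

Fix $s$ and a unit vector $p$. Write $H(x)=H(s,x,p)$, $x_\theta=(1-\theta)x+\theta y$, $\eta=p\cdot(y-x)$, and $\Lambda=2\ell\max\{1,D/r\}$. We claim that
$$(1-\theta)H(x)+\theta H(y)\le H(x_\theta)+\Lambda\theta(1-\theta)|\eta|.\tag{8}$$

(i) Suppose $|\eta|\le r$. The points $\bar x=x+\theta\eta p$ and $\bar y=y-(1-\theta)\eta p$ lie in $\Omega$. They satisfy $p\cdot(\bar y-\bar x)=0$ and $(1-\theta)\bar x+\theta\bar y=x_\theta$. Condition 1 gives
$$(1-\theta)H(\bar x)+\theta H(\bar y)\le H(x_\theta).$$
Since $H$ is $\ell$-Lipschitz, replacing $\bar x,\bar y$ by $x,y$ costs at most $2\ell\theta(1-\theta)|\eta|$.

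(ii) Suppose $|\eta|>r$. The Lipschitz bound alone gives an error of at most $2\ell\theta(1-\theta)D\le\Lambda\theta(1-\theta)|\eta|$.

Inequality (8), for all $p$, compares the support functions of two compact convex sets. It gives
$$(1-\theta)F(s,x)+\theta F(s,y)\subset F(s,x_\theta)+[-\Lambda,\Lambda]\,\theta(1-\theta)(y-x),$$
which is (2). ∎

### B. Proof of Theorem 1

(i) *1 implies 2.* The convex hull of the two trajectories is a compact subset of $\Omega$. Let $\Lambda$ be an interpolation constant on it. For $\theta\in[0,1]$, let $G(s,\theta)$ be the set of $\omega$ with $|\omega|\le\Lambda\theta(1-\theta)$ and
$$(1-\theta)\dot{\mathrm x}(s)+\theta\dot{\mathrm y}(s)+\omega(\mathrm y(s)-\mathrm x(s))\in F\big(s,(1-\theta)\mathrm x(s)+\theta\mathrm y(s)\big).$$
Set $G=\{0\}$ for $\theta\notin[0,1]$, and also at the null set of times where one of the two trajectories fails to satisfy (1).

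By (2), the values of $G$ are nonempty compact intervals. The map is bounded and measurable in $s$. Its graph in $\theta$ is closed, so it is upper semicontinuous in $\theta$. Under these hypotheses, $\dot\theta\in G(s,\theta)$ has a solution on $[t,t_f]$ from every initial value [20, Theorem 5.2]. A solution starting in $[0,1]$ stays there, and it gives the required trajectory.

(ii) *2 implies 3 and 4.* Let $\mathrm x,\mathrm y$ be feasible, with costs $J_{\mathrm x},J_{\mathrm y}$. The interpolated trajectory is feasible because $c$ is convex. Along it, $g$ is at most $(1-\theta(s))J_{\mathrm x}+\theta(s)J_{\mathrm y}$. This proves 3.

Gronwall's inequality gives $\theta_0e^{-\Lambda T}\le\theta(s)\le\theta_0e^{\Lambda T}$. Suppose both trajectories start in $X$ and $J_{\mathrm y}<J_{\mathrm x}$. The interpolated trajectory starts in $X$, and its cost is at most
$$J_{\mathrm x}-\theta_0e^{-\Lambda T}(J_{\mathrm x}-J_{\mathrm y}).$$
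It converges uniformly to $\mathrm x$ as $\theta_0\to0$. This proves 4.

(iii) *An instance with a short horizon.* Let $B$ be compact and convex, with $B_r\subset\Omega$. Let $P\ge2$ bound $|f|$ and its Lipschitz constants on $[0,T]\times B_r$. For a unit vector $p$ and $0<h\le\min\{T-t,r/(3P)\}$, set
$$t_f=t+h,\qquad g(s,x)=p\cdot x+P(s-t_f),\qquad c(s,x)=\operatorname{dist}(x,B)-r.\tag{9}$$
Every trajectory starting within $2Ph$ of $B$ is feasible, and $g$ is nondecreasing along it. Its cost is therefore $p\cdot\mathrm x(t_f)$. Also,
$$\mathrm x(t_f)=x+\int_t^{t_f}f(t,x,\alpha(s))\,ds+O(h^2).$$
Hence, within $2Ph$ of $B$, the function $v:=\vartheta_1(t,\cdot)$ satisfies
$$v(x)=p\cdot x-hH(t,x,p)+O(h^2),\tag{10}$$
with a constant polynomial in $P$. It is continuous there by Gronwall's inequality.

(iv) *If 1 fails, then 3 fails.* There are $t$, a unit vector $p$, points $x_0,x_1$ with $p\cdot x_0=p\cdot x_1=\gamma$, and $\theta\in(0,1)$ such that
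$$\eta:=(1-\theta)H(t,x_0,p)+\theta H(t,x_1,p)-H\big(t,(1-\theta)x_0+\theta x_1,p\big)>0.$$
By continuity, we may take $0<t<T$. Use (9) with $B=[x_0,x_1]$, and put $x_j^h=x_j+hH(t,x_j,p)p$. By (10),
$$v(x_j^h)=\gamma+O(h^2),\qquad v\big((1-\theta)x_0^h+\theta x_1^h\big)=\gamma+h\eta+O(h^2).$$
For small $h$, a sublevel set of $v$ is not convex.

(v) *If 1 fails, then 4 fails.* By (iv), some segment $[x_-,x_+]$ contains a point $\bar x$ with $v(\bar x)>\max\{v(x_-),v(x_+)\}$. As $x_-$ moves toward $\bar x$, the minimum of $v$ on $[x_-,\bar x]$ increases continuously to $v(\bar x)$. We can therefore arrange that
$$\min_{[\bar x,x_+]}v<\min_{[x_-,\bar x]}v<v(\bar x).$$
Take $X=[x_-,x_+]$. An optimal trajectory from a minimizer of $v$ on $[x_-,\bar x]$ is a local minimizer that is not global.

(vi) *A single initial state.* Concavity on a segment is a local property. It therefore fails on arbitrarily short subsegments near some point. By accessibility, we may assume that the set $X$ in (v) lies in a neighborhood reached at time $t$ from one earlier initial condition.

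Let $\mathcal D\subset\Omega$ be a compact convex set containing $B_r$ and the connecting trajectories. Let $P'$ bound $|f|$ on $\mathcal D$. Start from that earlier initial condition, and use
$$g=p\cdot x+P'(s-t_f),\qquad c=\max\{\operatorname{dist}(x,\mathcal D),\ \operatorname{dist}(x,X)-P'|s-t|\}.$$
The feasible trajectories are those in $\mathcal D$ that satisfy $\mathrm x(t)\in X$, and their cost is $p\cdot\mathrm x(t_f)$. A connecting trajectory followed by the local minimizer from (v) is again a local minimizer that is not global. ∎

### C. Proofs of Corollaries 1 and 2

(i) *Corollary 1.* If every $H(s,\cdot,p)$ is concave, then (2) holds with $\lambda=0$. The feasible trajectories form a convex set and the cost is convex, so local minimizers are global.

Otherwise, for some $t<T$ and unit $p$, the function $H(t,\cdot,p)$ lies below its chord at an interior point of a segment $B$. Choose a vector $q$ such that $q\cdot x-H(t,x,p)$ has equal values at the endpoints of $B$. Its value at the interior point is larger.

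Let $\chi\ge0$ be Lipschitz, supported in $[t,t+h^2]$, and of integral one. Add to (9) the stage cost
$$L(s,x)=L_0-\chi(s)(p-hq)\cdot x,$$
where the constant $L_0$ is large enough that $L\ge0$ on $B_r$. The maximum over $\tau$ is still attained at $t_f$. On $B$,
$$\vartheta_1(t,x)=L_0h+h\big(q\cdot x-H(t,x,p)\big)+O(h^2).$$
For small $h$, the argument of Appendix B(v) gives a local minimizer that is not global.

(ii) *Corollary 2.* Since $F(x)$ is convex, $F_0(x)$ is the velocity set of $a_0f(x,a)$ with $a_0\in[0,1]$. This system satisfies Assumption 1. Its trajectories are exactly the curves $s\mapsto\mathrm x\big(t+\int_t^sa_0\big)$, where $\mathrm x$ is a trajectory of $f$ [19].

Hence $\vartheta_2(t,x)$ is the least terminal value of $g$ among trajectories of $F_0$ from $x$ that satisfy the constraint on $[t,t_f]$. Sufficiency follows from Appendix B(i)–(ii) applied to $F_0$. Necessity follows from Appendix B(iii)–(iv) with $g=p\cdot x$, because (10) then holds for $\vartheta_2$ with $\max\{0,H\}$ in place of $H$. ∎

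### D. Proof of Theorem 2

If (3) holds, $H(s,\cdot,p)$ is affine wherever $p\cdot x$ is constant. This proves sufficiency in parts 1 and 2. Sufficiency in part 3 is immediate.

For necessity in part 1, fix $s$ and let $S(x,p)=\max_{v\in F(s,x)}p\cdot v=H(s,x,-p)$.

(i) *$S$ is affine on the hyperplanes.* On a hyperplane orthogonal to $p$, both $S(\cdot,p)$ and $S(\cdot,-p)$ are concave, and their sum is nonnegative. A concave function that is bounded below on an affine space is constant. Thus the sum is constant and both functions are affine.

By the Lipschitz bound, the linear parts on parallel hyperplanes agree. Therefore
$$S(x+\xi,p)-S(x,p)=\beta(\xi,p)\qquad\text{for all }x\text{ and all }\xi\perp p,\tag{11}$$
where $\beta$ is linear in $\xi$ and $\beta(\xi,-p)=-\beta(\xi,p)$.

(ii) *$\beta$ comes from a matrix.* By the Arzelà-Ascoli theorem, a subsequence of the functions $S(jx,p)/j$, $j\to\infty$, converges locally uniformly. The limit $S_\infty(x,\cdot)$ is the support function of a compact convex set $F_\infty(x)$. It satisfies (11) with the same $\beta$, and $F_\infty(0)=\{0\}$.

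For $p\perp x$, it follows that $S_\infty(x,p)+S_\infty(x,-p)=0$. Hence $F_\infty(x)$ is a point or a segment parallel to $x$. Let $\phi(x)$ be its endpoint in the direction of $x$, with $\phi(0)=0$. Then
$$S_\infty(x,p)=p\cdot\phi(x)\qquad\text{whenever }p\cdot x\ge0.\tag{12}$$
This identity shows that $\phi$ is continuous away from $0$. It is continuous at $0$ because $|\phi(x)|\le\ell|x|$.

Let $p\perp\xi$, and change the sign of $p$ if necessary so that $p\cdot x\ge0$. By (11) and (12),
$$p\cdot\big(\phi(x+\xi)-\phi(x)\big)=\beta(\xi,p)=p\cdot\phi(\xi).$$
Thus $\phi(x+\xi)-\phi(x)-\phi(\xi)$ is a multiple of $\xi$. By symmetry, it is also a multiple of $x$, so it vanishes when $x$ and $\xi$ are linearly independent. Such pairs are dense because $n\ge2$.

Therefore $\phi$ is additive and continuous, so $\phi(x)=Mx$ for a matrix $M$, and $\beta(\xi,p)=p\cdot M\xi$. Subtracting a multiple of the identity from $M$ preserves the last identity. We normalize $M$ to have trace zero.

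(iii) *The remainder is a support function.* For $p\ne0$, (11) now gives
$$S(x,p)-p\cdot Mx=\psi(p\cdot x,p)$$
for some function $\psi$. Taking $x=\gamma p/|p|^2$ shows that $\psi(\gamma,p)$ is continuous for $p\neq0$, positively homogeneous, and bounded in absolute value by a constant times $|(\gamma,p)|$.

If $p_1,p_2$ are linearly independent, then for any $\gamma_1,\gamma_2$ some $x$ satisfies $p_j\cdot x=\gamma_j$ for $j=1,2$. Subadditivity of $S(x,\cdot)$ gives
$$\psi(\gamma_1+\gamma_2,p_1+p_2)\le\psi(\gamma_1,p_1)+\psi(\gamma_2,p_2).\tag{13}$$
Together with the growth bound, (13) gives a Lipschitz estimate for a dense set of pairs of points, and hence for all pairs. So $\psi$ extends continuously to $\mathbb R^{1+n}$, where (13) holds by density. The extension is sublinear, and thus it is the support function of a compact convex set $U$. This proves (3).

(iv) *Continuity in $s$.* A matrix with trace zero is determined linearly by the numbers $p\cdot M\xi$, $\xi\perp p$. By (11), these are continuous in $s$. The functions $\psi$ are then uniformly Lipschitz, and they are continuous in $s$ at each point with $p\ne0$. Hence $U(s)$ is continuous.

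(v) *Parts 2 and 3.* For part 2, apply the argument to $F_0$. Its support function is nonnegative, so (11) forces $\beta=0$ and hence $M=0$.

For part 3, (3) shows that $H$ is convex in $x$. If it is also concave, then $\psi(\cdot,p)$ is affine for $p\neq0$ and, by continuity, for $p=0$. Thus $\lambda$ is constant on $U$ and can be absorbed into $M$. ∎

### E. Proof of Theorem 3

Given a trajectory $\mathrm x$, choose measurable $(\lambda(s),b(s))\in U(s)$ with $\dot{\mathrm x}=M\mathrm x+\lambda\mathrm x+b$. Put $w(s)=\exp\big(-\int_t^s\lambda\big)$ and $\mathrm y=w\mathrm x$. Then
$$(-\dot w,\ \dot{\mathrm y}-M\mathrm y)=w(\lambda,b).$$
Conversely, this identity with $w>0$ implies that $\mathrm y/w$ is a trajectory.

The two inequalities in (4) say that $c\le0$ and $g\le z$ along $\mathrm y/w$. The set $\{(v,w)\mid w>0,\ v\in wU(s)\}$ is convex, and perspectives of convex functions are convex. Thus (4) is convex. The statement for Problem 2 follows from Appendix C(ii). ∎

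### F. Proof of Lemma 2

(i) *Choice of the direction.* Let $y_k=\mathrm y(t_k)$ and $e_k=y_k-x_k$. Let $v_k$ be the average of $f(t_k,y_k,\alpha(s))$ over $[t_k,t_{k+1}]$, where $\alpha$ is the control of $\mathrm y$. Then
$$\frac{y_{k+1}-y_k}{\Delta}=v_k+\rho_k,\qquad v_k\in F(t_k,y_k),\qquad|\rho_k|\le C\Delta.$$
Define signs and positive weights by
$$\varsigma_k=\operatorname{sign}(\pi_k\cdot e_{k+1}),\qquad w_{k+1}=(1-\Lambda\Delta\varsigma_k)w_k,\qquad\max_kw_k=1.$$
Each ratio $w_{k+1}/w_k$ lies in $[e^{-2\Lambda\Delta},e^{2\Lambda\Delta}]$, so $\kappa\le w_k\le1$. Put $x_k'=x_k+w_ke_k$. This point lies in $X_k$ by convexity.

(ii) *The directional derivative.* Let $\tilde u_k,\tilde\pi_k,\tilde e_k$ be the quantities associated with $\tilde{\mathbf x}$. Keep the signs and weights from (i), and move each $\tilde x_k$ to $\tilde x_k+\nu w_k\tilde e_k$, where $\nu>0$ is small. By (2), the velocity set at the new point contains
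$$\tilde u_k+\nu w_k(v_k-\tilde u_k+\lambda_k\tilde e_k)$$
for some $\lambda_k$ with $|\lambda_k|\le\Lambda$. Since
$$\frac{\tilde e_{k+1}-\tilde e_k}{\Delta}=v_k+\rho_k-\tilde u_k-\tilde\pi_k,\tag{14}$$
the new difference quotient is
$$\tilde u_k+\tilde\pi_k+\nu w_k\big(v_k+\rho_k-\tilde u_k-\tilde\pi_k-\Lambda\varsigma_k\tilde e_{k+1}\big).$$
The norm of the new residual is therefore at most
$$\big|\tilde\pi_k+\nu w_k(\rho_k-\tilde\pi_k-\Lambda\varsigma_k\tilde e_{k+1}-\lambda_k\tilde e_k)\big|.$$
Squaring, summing, and letting $\nu\to0$ gives $\nabla E(\tilde{\mathbf x})\cdot(w_k\tilde e_k)_k\le\Theta(\tilde{\mathbf x})$, where
$$\Theta(\tilde{\mathbf x}):=\Delta\sum_{k<k'}w_k\Big[\tilde\pi_k\cdot\rho_k-|\tilde\pi_k|^2+\Lambda\big(|\tilde\pi_k\cdot\tilde e_k|-\varsigma_k\,\tilde\pi_k\cdot\tilde e_{k+1}\big)\Big].$$

(iii) *The value at $\mathbf x$.* By the choice of $\varsigma_k$ and (14),
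$$|\pi_k\cdot e_k|-\varsigma_k\,\pi_k\cdot e_{k+1}\le|\pi_k||e_{k+1}-e_k|\le\Delta|\pi_k|(C+|\pi_k|).$$
Since $\Lambda\Delta\le1/2$, each bracket in $\Theta(\mathbf x)$ is at most
$$-\tfrac12|\pi_k|^2+C\Delta|\pi_k|\le-\tfrac14|\pi_k|^2+C\Delta^2.$$
Hence $\Theta(\mathbf x)\le-\frac\kappa2E(\mathbf x)+C\Delta^2$.

(iv) *Perturbation.* The vector $\pi_k$ is the least-norm point of the convex set $(x_{k+1}-x_k)/\Delta-F(t_k,x_k)$. The corresponding set for $\tilde{\mathbf x}$ is within Hausdorff distance $\eta=(2/\Delta+P)\sigma$. The optimality condition for a projection gives
$$\pi_k\cdot(\tilde\pi_k-\pi_k)\ge-\eta|\pi_k|,\qquad\tilde\pi_k\cdot(\pi_k-\tilde\pi_k)\ge-\eta|\tilde\pi_k|.$$
Adding these yields $|\tilde\pi_k-\pi_k|^2\le\eta(|\pi_k|+|\tilde\pi_k|)$.

All residuals have norm at most $P/\Delta+P$. It follows that $|\Theta(\tilde{\mathbf x})-\Theta(\mathbf x)|\le Q\sqrt\sigma$. The norms $|\pi_k|$ are Lipschitz in $\mathbf x$, so $E$ has a Lipschitz constant on $\mathcal D_r^{k'+1}$ that is polynomial in $P$ and $K$. After enlarging $Q$, replacing $\tilde e_k$ by $e_k$ in the direction costs at most $Q\sigma$. Combining these estimates proves (6). ∎

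### G. Proof of Theorem 4

(i) *Accepted solutions are accurate.* Let $\mathrm x$ be the trajectory from $x_0$ under the control in step 3. While it remains in $\mathcal D_r$,
$$|\mathrm x(t_{k+1})-x_{k+1}|\le(1+\ell\Delta)|\mathrm x(t_k)-x_k|+\Delta|\pi_k|+C\Delta^2.$$
Also, $\Delta\sum_k|\pi_k|\le\sqrt{2TE(\mathbf x)}$. Gronwall's inequality gives
$$|\mathrm x(s)-x_{k+1}|\le C(\sqrt{\epsilon_1}+\Delta),\qquad s\in[t_k,t_{k+1}].$$
Choose $\epsilon_1=\epsilon^2/C$ and $\Delta\le\epsilon/C$, with $C$ large enough that this error, increased by $P\Delta$, is below $\min\{r,\epsilon/(4P)\}$. By induction on $k$, the trajectory remains in $\mathcal D_r$. The Lipschitz bounds on $c$ and $g$ then give $c\le\epsilon/2$ and a cost of at most $z+\epsilon/2$. Solutions accepted in step 6 satisfy the same bounds.

(ii) *Some run satisfies the hypothesis of Lemma 2.* Let $\vartheta$ be the value of the instance. It is within $2P^2$ of $g(0,x)$ for any $x\in X$. Hence a grid with $O(P^2/\epsilon)$ points contains a level $z\in[\vartheta+\epsilon/4,\vartheta+\epsilon/2]$.

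For Problem 1, an optimal trajectory satisfies the hypothesis at this level. For Problem 2, let $\tau$ be an optimal terminal time and take $k'=\lfloor\tau/\Delta\rfloor$. Stopping at $t_{k'}$ changes the cost by at most $C\Delta\le\epsilon/4$. Thus the hypothesis holds if $k'\ge1$, and step 6 accepts if $k'=0$.

(iii) *That run accepts.* Let $\gamma=\kappa\epsilon_1/4$. Choose $K$, and then $\sigma<\min\{r,1\}$, so that the earlier requirements hold and
$$\Lambda\Delta\le\tfrac12,\qquad C\Delta^2\le\gamma/2,\qquad Q\sqrt\sigma\le\gamma/2.$$
Both $K$ and $1/\sigma$ can be taken polynomial in the quantities listed in the theorem.

Let $E_\sigma(\mathbf x)$ be the average of $E$ over the ball of radius $\sigma$ about $\mathbf x$. Since $E$ is Lipschitz, $\nabla E_\sigma$ is the average of $\nabla E$. If $E(\mathbf x)>\epsilon_1$, averaging (6) gives
$$\nabla E_\sigma(\mathbf x)\cdot(\mathbf x'-\mathbf x)\le-\gamma.$$

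By the divergence theorem,
$$\nabla E_\sigma(\mathbf x)=\frac N\sigma\,\mathbb E\big[E(\mathbf x+\sigma\zeta)\zeta\big].$$
Consequently, $\nabla E_\sigma$ has a polynomially bounded Lipschitz constant $\beta$, and the samples in step 4 are unbiased and polynomially bounded.

The diameter of $\mathcal X$ is at most $\bar D=P\sqrt{K+1}$. Suppose that $|G-\nabla E_\sigma(\mathbf x)|\le\gamma/(4\bar D)$. Then
$$\nabla E_\sigma(\mathbf x)\cdot(\hat{\mathbf x}-\mathbf x)\le G\cdot(\mathbf x'-\mathbf x)+\gamma/4\le-\gamma/2.$$
With $\nu=\min\{1,\gamma/(2\beta\bar D^2)\}$, step 5 decreases $E_\sigma$ by at least
$$\nu\gamma/2-\beta\nu^2\bar D^2/2\ge\nu\gamma/4.$$

On $\mathcal X$, we have $0\le E_\sigma\le\bar E:=T(P/\Delta+P)^2$. A budget of $\lceil4\bar E/(\nu\gamma)\rceil+1$ iterations therefore suffices. By Hoeffding's inequality and a union bound, polynomially many samples per iteration give the required accuracy in all iterations with probability at least $1-\delta$.

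Each evaluation of $E$ uses at most $K$ projections, and step 5 splits into at most $K+1$ linear subproblems. The total work is polynomial. By (i) and (ii), the output has cost at most $\vartheta+\epsilon$. ∎

### H. Proofs of Theorems 5 and 6

(i) *A convex perturbation.* Write $u_+=\max\{u,0\}$. For $b>0$ and $\tau\ge0$, consider
$$u\mapsto u^2-\big(b-(u-\tau)_+\big)_+^2,\qquad u\ge0.$$
This function is continuous. Its slope is $2(\tau+b)$ on $(\tau,\tau+b)$ and $2u$ elsewhere, so it is convex and nondecreasing. Hence, for every $x_*$,
$$x\mapsto|x|^2-\big(b-(|x-x_*|-\tau)_+\big)_+^2\quad\text{is convex}.\tag{15}$$

(ii) *The instances for Theorem 5.* Use (9). For Problem 2, replace $P(s-t_f)$ by $P(t_f-s)$, which gives the same function $v$. For $x_*\in B$, define on $B$
$$\phi(x)=H(t,x,p),\qquad\phi_*(x)=\phi(x)-\mu\big(\rho/2-|x-x_*|\big)_+^2.$$
Both functions are convex, the second by (15) with $\tau=0$. Strong convexity along a diameter of $B$ gives $\mu\rho^2\le2P$, so $|\phi_*|\le2P$.

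Let
$$X=\{x+h\eta p\mid x\in B,\ \phi(x)\le\eta\le P\},$$
and define $X_*$ in the same way using $\phi_*$. These sets are compact and convex, and they lie within $2Ph$ of $B$. Let $\gamma$ be the value of $p\cdot x$ on $B$. By (10),
$$v(x+h\eta p)=\gamma+h(\eta-\phi(x))+O(h^2).$$
The values of the two instances are therefore
$$\gamma+O(h^2)\qquad\text{and}\qquad\gamma-h\mu\rho^2/4+O(h^2).$$
Choose $h$, with $1/h$ polynomial in $P$ and $1/(\mu\rho^2)$, so that the first exceeds the second by at least $h\mu\rho^2/8$ for every $x_*$. Put $\epsilon=h\mu\rho^2/20$.

(iii) *Counting oracle calls.* Suppose the oracle for $X$ returns $x+h\eta p$ with $|x-x_*|>\rho/2$. The sets $X$ and $X_*$ coincide near this point. It is then a local, and hence global, minimizer of the submitted convex function on $X_*$. The oracle for $X_*$ may return the same point.

Suppose the algorithm makes at most $q$ calls. Fix its random choices, run it on $X$, and choose $x_*$ uniformly in $B$. Each answer has $|x-x_*|\le\rho/2$ with probability at most $2^{-d}$. Thus the runs on $X$ and $X_*$ agree with probability at least $1-q2^{-d}$.

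No output is correct for both instances. The failure probability on $X_*$, averaged over $x_*$, is therefore at least $2/3-q2^{-d}$. It must be at most $1/3$, so $q\ge2^d/3$. This proves Theorem 5.

(iv) *Theorem 6.* For Problem 2, use $g_0=|x|^2-y$ and
$$g_*=|x|^2-y-\big(\tfrac12-|x-x_*|\big)_+^2,\qquad|x_*|\le1.$$
For Problem 1, add $s-1$ to each cost. The quantity $|x|^2-y$ is constant along trajectories, and the subtracted term is 1-Lipschitz. Thus the maximum in Problem 1 is attained at $s=1$.

In both problems, the value function for $g_0$ is $|x|^2-y$, and the value function for $g_*$ is
$$|x|^2-y-\Big(\tfrac12-\big(|x-x_*|-(1-t)\big)_+\Big)_+^2.$$
By (15), all these costs and value functions are convex in the state. At time $0$ and the origin, the values are $0$ and $-1/4$. An evaluation can distinguish $g_*$ from $g_0$ only if $|x-x_*|\le1/2$. The argument of (iii), with $x_*$ uniform in the unit ball, completes the proof. ∎

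### I. Proof of Proposition 1

Suppose such a representation exists, and let $\xi^\pm\in\mathcal S$ represent $\mathrm x^\pm$. For $\tau\in[0,1]$, the point $(1-\tau)\xi^-+\tau\xi^+$ represents the trajectory
$$(1-\theta_\tau)\mathrm x^-+\theta_\tau\mathrm x^+,\qquad\theta_\tau=\frac{\tau\omega}{1-\tau+\tau\omega},\qquad\omega(s)=\frac{W_s(\xi^+)}{W_s(\xi^-)}.$$
Since $\mathrm x^-(s)\ne\mathrm x^+(s)$ for $s>0$, the case $\tau=1/2$ shows that $\omega$ is locally Lipschitz on $(0,T]$.

Choose a time $s<T$ at which $\omega$ is differentiable and $\mathrm x_1^+(s)>1/2$. At this time, every $\theta_\tau$ is differentiable, with
$$\dot\theta_\tau=(\dot\omega/\omega)\,\theta_\tau(1-\theta_\tau).$$
As $\tau$ varies, the first coordinate $x_1$ of the trajectory covers $[-1/2,1/2]$. Its velocity is a polynomial in $x_1$ of degree at most two.

Because $F$ is continuous with closed convex values, the derivative of a trajectory lies in $F$ wherever it exists. By (7), the polynomial is therefore within $1/100$ of $x_1-x_1^3/2$ on $[-1/2,1/2]$. Chebyshev's theorem shows that the least possible uniform error is $\frac12\cdot\frac14\cdot\big(\frac12\big)^3=\frac1{64}$. This is a contradiction. ∎
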